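\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{paralist}
\usepackage{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tr}{^{\mathrm{\scriptscriptstyle T}}}
\newcommand{\vw}{\widetilde{\bm w}}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{\Large\bf A short coupling proof for permutation inference in
factorial survival designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The CASANOVA of Ditzhaus, Janssen and Pauly tests for main and interaction
effects in right-censored data by permuting a Wald-type statistic. Their main
theorem states that the permutation distribution approaches the chi-square null
limit, under the null hypothesis and under fixed and local alternatives. We give
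a short proof. The permuted group labels are drawn one at a time and coupled
with independent labels. One second-moment bound then replaces both the
statistic and its covariance estimator by sums of bounded independent terms. No
martingale or combinatorial central limit theorem is needed. The argument also
shows that the convergence is uniform over all untied data sets in which each
group and the set of uncensored observations make up at least a fixed fraction
of the sample.
\end{abstract}

\section{Introduction}\label{sec:intro}

\citet{DJP} simulated a Wald-type test for the equality of six survival curves
in small samples. With chi-square critical values and a nominal level of $5\%$,
it rejected a true null hypothesis in up to $25.9\%$ of the runs. With
permutation critical values the largest rate was $6.4\%$. Since the censoring
distributions differed between the groups, exchangeability does not justify
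permuting here. The justification is their main result, Theorem~4 of that paper:
in any factorial design, and whether or not the null hypothesis holds, the
permutation distribution tends to the chi-square null limit of the statistic. A
journal version appeared as \citet{DGJP}. Our references to theorems and proofs
are to the preprint.

For two samples, results of this kind go back to \citet{Neuhaus} and
\citet{JanssenMayer}, who treated permuted log-rank statistics as discrete
martingales. Combinations of several weights were studied by \citet{Brendel} and
\citet{DF}. The proof of \citet{DJP} continues this line. It first obtains
uniform limits for the pooled counting processes and the Kaplan--Meier
estimator. To apply a martingale central limit theorem, it finds the limit of
the predictable covariation by truncating the time axis and using Neuhaus's
uniform law for permuted risk sets. It then repeats this for the covariance
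estimator and reconciles the two different limit matrices. Related results rely
on a martingale central limit theorem as well \citep{LiSmall}, or on empirical
processes and the functional delta method \citep{DoblerPauly}. We know of no
proof of the factorial theorem by another route.

Our purpose is to derive that theorem from the central limit theorem for bounded
independent vectors. The statistic is a self-normalized sum, and each term has
conditional mean zero \emph{whatever the composition of the risk set is}. We may
therefore freeze this composition, both in the terms and in the mechanism that
draws the labels, and the resulting errors are orthogonal. This yields a proof
\begin{enumerate}[(a)]
\item in which one inequality handles the statistic and its studentization,
\item that needs no limit theorem for dependent variables and no uniform law of
large numbers,
\item that needs no limit of the Kaplan--Meier estimator or of the counting
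processes,
\item that is uniform in the data, so that the null hypothesis and the
alternatives are covered together.
\end{enumerate}

The ingredients have a history. Revealing the labels in time order is the idea
of \citet{Neuhaus} and \citet{JanssenMayer}, and a version of the mean-zero
property is used by \citet{DJP}. The mean-square comparison of a permutation
statistic with a coupled sum of independent terms is due to
\citet{Hajek60,Hajek61}, who treated linear statistics. \citet{ChungRomano} use
a different coupling for asymptotically linear statistics. Drawing from two
distributions with a common uniform variable is folklore. What we add is the
draw-by-draw use of this device, which applies directly to the nonlinear
studentized statistic, and a deterministic lower bound for the covariance.

Section~\ref{sec:setup} recalls the model. In Section~\ref{sec:asy} we rewrite
the statistic and record its null limit. The permutation theorem and its uniform
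version are stated in Section~\ref{sec:perm}. Their complete proof consists of
Appendices~\ref{app:prelim} and~\ref{app:perm}. Appendix~\ref{app:null} derives
the null limit, so that the validity of the test is proved here in full. It is
not used in Appendix~\ref{app:perm}.

\section{The set-up}\label{sec:setup}

Subject $i=1,\ldots,n_j$ of group $j=1,\ldots,k$ has a survival time
$T_{ji}\sim F_j$ and a censoring time $C_{ji}\sim G_j$. All these times are
positive and independent, and $F_j,G_j$ are continuous. The data are
$X_{ji}=\min(T_{ji},C_{ji})$ and $\delta_{ji}=I\{T_{ji}\le C_{ji}\}$. Limits
refer to $n=\sum_jn_j\to\infty$. As in \citet{DJP}, the model includes the
conditions
\begin{align}\label{eq:standing}
n_j/n\to\kappa_j\in(0,1),\quad F_j(t_0)>0,\quad G_j(t_0)<1\qquad(j=1,\ldots,k)
\end{align}
for some $t_0>0$. Let $A_j=-\log(1-F_j)$ and $\bm A=(A_1,\ldots,A_k)\tr$. A
factorial hypothesis is specified by a nonzero matrix $\bm H$ with
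$\bm H\bm 1_k=\bm0$. With $^+$ denoting the Moore--Penrose inverse, it reads
\begin{align*}
\mathcal H_0:\bm T\bm A=\bm0,\qquad \bm T=\bm H\tr(\bm H\bm H\tr)^+\bm H .
\end{align*}
Thus $\bm T$ is an orthogonal projection with $\bm T\bm1_k=\bm0$. Under local
alternatives, $A_j$ is replaced by a cumulative hazard function
\begin{align}\label{eq:local}
A_{nj}(t)=A_j(t)+n^{-1/2}\int_0^t\gamma_j\dd A_j ,
\end{align}
where the integral is finite whenever $F_j(t)<1$.

Write $N_j(t)=\sum_i\delta_{ji}I\{X_{ji}\le t\}$,
$Y_j(t)=\sum_iI\{X_{ji}\ge t\}$ and $Y=\sum_jY_j$. With the convention $0/0=0$,
the Nelson--Aalen estimators and the pooled Kaplan--Meier estimator are
\begin{align*}
\widehat A_j(t)=\int_0^t\frac{\mathrm dN_j}{Y_j},\qquad
\widehat F(t)=1-\prod_{(j,i):X_{ji}\le t}
\Bigl\{1-\frac{\delta_{ji}}{Y(X_{ji})}\Bigr\}.
\end{align*}
Finally, fix a vector $\vw=(\widetilde w_1,\ldots,\widetilde w_m)\tr$ of weight
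functions.

\begin{assumption}\label{ass:w}
The functions $\widetilde w_1,\ldots,\widetilde w_m:[0,1]\to\R$ are continuous,
and they are linearly independent on $[0,\eta]$ for every $\eta\in(0,1)$.
\end{assumption}

The independence condition is taken from \citet{DF}. Assumption~\ref{ass:w}
covers the linearly independent polynomials of \citet{DJP} and the more general
weights admitted in their appendix.

\section{Asymptotic results}\label{sec:asy}

\subsection{The Wald-type statistic as a self-normalized sum}

For $r,r'=1,\ldots,m$ put
$w_{nr}(t)=\widetilde w_r\{\widehat F(t-)\}\,Y_1(t)\cdots Y_k(t)/\{nY(t)^{k-1}\}$
and
\begin{align*}
Z_{rj}=n^{1/2}\int w_{nr}\dd\widehat A_j,\qquad
\widehat\Sigma_{rj,r'j'}=I\{j=j'\}\,n\int\frac{w_{nr}w_{nr'}}{Y_j}\dd\widehat A_j .
\end{align*}
Integrals without limits extend over $[0,\infty)$. Ordering the pairs $(r,j)$
lexicographically gives a vector $\bm Z_n$ and a matrix $\widehat{\bm\Sigma}$.
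With the Kronecker product $\bm T^{(m)}=\bm I_m\otimes\bm T$, the CASANOVA
statistic is
\begin{align*}
S_n=(\bm T^{(m)}\bm Z_n)\tr
(\bm T^{(m)}\widehat{\bm\Sigma}\bm T^{(m)})^+\,\bm T^{(m)}\bm Z_n .
\end{align*}

Let $d=\operatorname{rank}(\bm T)$ and $f=md$. Write $\bm T=\bm R\tr\bm R$,
where $\bm R\in\R^{d\times k}$ has orthonormal rows, and denote the columns of
$\bm R$ by $\bm r_1,\ldots,\bm r_k$. For $\bm p\in[0,1]^k$ let
$q_j(\bm p)=\prod_{l\ne j}p_l$. The composition of the risk set at time $t$ is
$\bm p(t)=\{Y_1(t),\ldots,Y_k(t)\}\tr/Y(t)$.

\begin{lemma}\label{lem:rep}
Let $\bm h_{nj}(t)=q_j\{\bm p(t)\}\,\vw\{\widehat F(t-)\}\otimes\bm r_j\in\R^f$.
For every data set, $S_n=\bm U_n\tr\bm V_n^+\bm U_n$ with
\begin{align*}
\bm U_n=n^{-1/2}\sum_{j=1}^k\int\bm h_{nj}\dd N_j,\qquad
\bm V_n=n^{-1}\sum_{j=1}^k\int\bm h_{nj}\bm h_{nj}\tr\dd N_j .
\end{align*}
\end{lemma}

So $\bm V_n$ is the sum of the outer squares of the terms of $\bm U_n$. These
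terms are centred by the identity
\begin{align}\label{eq:key}
\sum_{j=1}^kx_j\,p_j\,q_j(\bm p)\,\bm r_j=p_1\cdots p_k\,\bm R\bm x=\bm0
\qquad\text{for all $\bm p$ and all $\bm x$ with }\bm T\bm x=\bm0 .
\end{align}
For the permutation theorem we take $\bm x=\bm1_k$. For the null limit, $\bm x$
is an increment of $\bm A$.

\subsection{The null limit}

The unpermuted statistic requires each group to have events while all groups are
at risk.

\begin{assumption}\label{ass:null}
(i) The weights are continuous, and each nontrivial linear combination of them
has finitely many zeros. (ii) In \eqref{eq:standing}, also $F_j(t_0)<1$ for all
$j$.
\end{assumption}

Part (i) holds for linearly independent polynomials. Part (ii) is automatic if
the $A_j$ are finite, and it is used implicitly in the regularity proof of
\citet{DJP}. It cannot be dropped: if $\bm H=(0,1,-1)$, and $F_1$ is
concentrated on $(0,1)$ and $F_2=F_3$ on $(1,\infty)$, then $S_n=0$.

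\begin{theorem}[\citealp{DJP}, Theorem 3]\label{thm:null}
Under Assumption~\ref{ass:null} and $\mathcal H_0$, the limit distribution of
$S_n$ is $\chi^2_f$.
\end{theorem}

\section{Permutation test}\label{sec:perm}

Keep the pairs $(X_{ji},\delta_{ji})$ fixed, permute their group labels
uniformly at random, and let $S_n^\pi$ be the statistic of the relabelled data.
We measure its distance from the null limit by
\begin{align*}
\Delta_n=\sup_{x\ge0}
\bigl|P(S_n^\pi\le x\mid\text{data})-P(\chi_f^2\le x)\bigr| .
\end{align*}
The main theorem does not require Assumption~\ref{ass:null}.

\begin{theorem}[\citealp{DJP}, Theorem 4]\label{thm:perm}
Let Assumption~\ref{ass:w} hold. Then $\Delta_n\to0$ in probability under
$\mathcal H_0$, under every fixed alternative and under the local alternatives
\eqref{eq:local}.
\end{theorem}

Hence the $(1-\alpha)$-quantile of the permutation distribution converges in
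probability to that of $\chi_f^2$ for each $\alpha\in(0,1)$. In the setting of
Theorem~\ref{thm:null}, the permutation test therefore has asymptotic size
$\alpha$.

We obtain Theorem~\ref{thm:perm} from a statement that involves no sampling
model. Let $\mathcal D_n(\varepsilon)$ consist of all data sets with $n$
distinct observation times, at least $\varepsilon n$ subjects in each group and
at least $\varepsilon n$ uncensored observations in total.

\begin{theorem}\label{thm:unif}
Under Assumption~\ref{ass:w}, $\sup_{\mathcal D_n(\varepsilon)}\Delta_n\to0$
for every $\varepsilon\in(0,1/k)$.
\end{theorem}

The idea is to draw the labels from an urn without replacement, in the order of
the observation times. The urn then always holds the labels of the current risk
set. When $s$ labels remain, its composition differs from the initial one by
$O(s^{-1/2})$ in mean. This also bounds the mean-square cost of using the
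initial composition for that draw. By \eqref{eq:key} the costs simply add up,
and their average is $O(n^{-1/2})$.

\section{Outlook}

Theorem~\ref{thm:unif} describes the permutation critical value even for
dependent observations or informative censoring. In such models only the null
limit of $S_n$ remains to be examined. We have not revisited the local power
formula for the unpermuted statistic \citep[Theorem~2]{DJP}, which is a separate
result. Tied observations, which the model excludes, would require drawing
several labels at once and are not treated here.

\appendix

\section{Preliminaries}\label{app:prelim}

We write $|\cdot|$ for the Euclidean norm of a vector or matrix and $|\cdot|_1$
for the $\ell_1$-norm. Let $K=\max_{[0,1]}|\vw|$. We have
$\sum_j\bm r_j\bm r_j\tr=\bm I_d$ and $|\bm r_j|\le1$, so that
$|\bm h_{nj}|\le K$. Also,
\begin{align}\label{eq:square}
|\bm x\bm x\tr-\bm y\bm y\tr|\le2K|\bm x-\bm y|\qquad(|\bm x|,|\bm y|\le K).
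\end{align}
By Slutsky's lemma and the continuity of matrix inversion,
$\bm U_n\tr\bm V_n^+\bm U_n$ has the limit distribution $\chi_f^2$ as soon as
\begin{align}\label{eq:goal}
\bm U_n\xrightarrow{d}N(\bm0,\bm V)\quad\text{and}\quad
\bm V_n\xrightarrow{p}\bm V\quad\text{for a positive definite }\bm V .
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
At a jump of $N_j$ we have
$nw_{nr}(t)/Y_j(t)=q_j\{\bm p(t)\}\widetilde w_r\{\widehat F(t-)\}$. Thus
$\bm Z_n$ and $\widehat{\bm\Sigma}$ are given by the formulas for $\bm U_n$ and
$\bm V_n$, with $\bm r_j$ replaced by the $j$th unit vector of $\R^k$. For
$\bm B=\bm I_m\otimes\bm R$ this gives $\bm U_n=\bm B\bm Z_n$ and
$\bm V_n=\bm B\widehat{\bm\Sigma}\bm B\tr$. Since $\bm T^{(m)}=\bm B\tr\bm B$
and $\bm B\bm B\tr=\bm I_f$, we obtain $\bm T^{(m)}\bm Z_n=\bm B\tr\bm U_n$ and
$(\bm T^{(m)}\widehat{\bm\Sigma}\bm T^{(m)})^+=\bm B\tr\bm V_n^+\bm B$. The
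claim follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:null}}\label{app:null}

We replace the predictable integrands by their limits. This is a standard
device; see, e.g., \citet{FernandezRivera}. We use the following textbook
identities for independently right-censored samples (\citealp{Gill},
Section~3.1; \citealp{FH}, Chapter~2). Let $M_j(t)=N_j(t)-\int_0^tY_j\dd A_j$.
If $H$ is bounded and predictable for the filtration generated by the data, then
\begin{align}\label{eq:iso}
E\int H\dd M_j=0,\qquad
E\Bigl(\int H\dd M_j\Bigr)^2=E\int H^2\dd N_j=E\int H^2Y_j\dd A_j .
\end{align}
The process $\bm h_{nj}$ is adapted and left-continuous, hence predictable. The
product $\bm h_{nj}Y_j$ vanishes once one group has left the risk set, and up to
that time all cumulative hazards are almost surely finite. So \eqref{eq:key} and
$\mathcal H_0$ give $\sum_j\int\bm h_{nj}Y_j\dd A_j=\bm0$, that is,
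$\bm U_n=n^{-1/2}\sum_j\int\bm h_{nj}\dd M_j$.

Put $y_j=\kappa_j(1-F_j)(1-G_j)$, $y=\sum_jy_j$,
$\bm p_0=(y_1,\ldots,y_k)\tr/y$ and $\mathrm d\nu_j=\kappa_j(1-G_j)\dd F_j$. Fix
$t$ with $y(t)>0$. By the Glivenko--Cantelli theorem, almost surely
$\bm p(t)\to\bm p_0(t)$, and $-n\log(1-1/Y)\to1/y$ uniformly on $[0,t]$. The law
of large numbers yields
\begin{align*}
-\log\{1-\widehat F(t-)\}
=\frac1n\sum_{(j,i):X_{ji}<t}\frac{\delta_{ji}}{y(X_{ji})}+o_p(1)
\xrightarrow{p}\sum_{j=1}^k\int_0^t\frac{\mathrm d\nu_j}{y}
=:-\log\{1-F_0(t)\}.
\end{align*}
Therefore $\bm h_{nj}(t)$ converges in probability to
$\bm h_j(t)=q_j\{\bm p_0(t)\}\,\vw\{F_0(t)\}\otimes\bm r_j$. If $y(t)=0$, then
$Y_j(t)=0$ almost surely, and we set $\bm h_j(t)=\bm0$. By \eqref{eq:iso},
\begin{align*}
\frac1nE\Bigl|\int(\bm h_{nj}-\bm h_j)\dd M_j\Bigr|^2
=\frac1nE\int|\bm h_{nj}-\bm h_j|^2\dd N_j
=\int E\Bigl(|\bm h_{nj}-\bm h_j|^2\frac{Y_j}{n}\Bigr)\dd A_j\to0 .
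\end{align*}
Indeed, the last integrand tends to zero pointwise and is dominated by
$4K^2(1-F_j)$, which is $A_j$-integrable. Together with \eqref{eq:square} and
the Cauchy--Schwarz inequality this shows
\begin{align*}
\bm U_n=n^{-1/2}\sum_j\int\bm h_j\dd M_j+o_p(1),\qquad
\bm V_n=n^{-1}\sum_j\int\bm h_j\bm h_j\tr\dd N_j+o_p(1).
\end{align*}
The leading terms are sums over independent subjects, identically distributed
within each group. Their moments follow from \eqref{eq:iso}. The classical
central limit theorem and the law of large numbers give both convergences in
\eqref{eq:goal}, with
\begin{align*}
\bm V=\sum_j\bm\Sigma_j\otimes\bm r_j\bm r_j\tr,\qquad
\bm\Sigma_j=\int q_j(\bm p_0)^2\,\vw(F_0)\vw(F_0)\tr\dd\nu_j .
\end{align*}
The interval $[0,t_0]$ has positive $\nu_j$-measure. On it, $q_j(\bm p_0)>0$,
and every level set of $F_0$ is $\nu_j$-null by the definition of $F_0$. By
Assumption~\ref{ass:null}(i), each $\bm\Sigma_j$ is therefore positive definite.
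Since $\sum_j\bm r_j\bm r_j\tr=\bm I_d$, so is $\bm V$. \qed

\section{Proofs of Section~\ref{sec:perm}}\label{app:perm}

\subsection{Proof of Theorem~\ref{thm:unif}}

Fix any sequence of data sets from $\mathcal D_n(\varepsilon)$, so that only the
permutation is random. Let $X_{(1)}<\dots<X_{(n)}$ be the ordered times and
$\delta_{(i)}$ their censoring indicators. The quantities
\begin{align*}
u_i=\widehat F(X_{(i)}-),\qquad \bm a_i=\delta_{(i)}\vw(u_i),\qquad
\bm\Psi_n=\frac1n\sum_{i=1}^n\bm a_i\bm a_i\tr
\end{align*}
are bounded and do not depend on the labels. It suffices to find, within every
subsequence, a further one along which $\Delta_n\to0$. We may thus assume that
$\bm\Psi_n\to\bm\Psi$ and that $(n_1,\ldots,n_k)\tr/n\to\bm\kappa$, where all
$\kappa_j\ge\varepsilon$. By P\'olya's theorem, weak convergence to a continuous
distribution function is uniform. So we only have to verify \eqref{eq:goal} for
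the permuted versions $\bm U_n^\pi$ and $\bm V_n^\pi$.

\paragraph{Step 1: the coupling.}
Given a probability vector $\bm p$, cut $[0,1)$ into consecutive intervals of
lengths $p_1,\ldots,p_k$. Put $\bm g(\bm p,z)=q_j(\bm p)\bm r_j$ for $z$ in the
$j$th interval. Then $|\bm g|\le1$ and
\begin{align}\label{eq:g}
\int_0^1\bm g(\bm p,z)\dd z=\bm0,\qquad
\int_0^1|\bm g(\bm p,z)-\bm g(\bm\kappa,z)|^2\dd z\le4k\,|\bm p-\bm\kappa|_1 .
\end{align}
The equality is \eqref{eq:key} with $\bm x=\bm1_k$. For the inequality, note
that each of the $k-1$ cut points moves by at most $|\bm p-\bm\kappa|_1$ when
$\bm p$ is replaced by $\bm\kappa$. So the index $j$ changes on a set of length
at most $(k-1)|\bm p-\bm\kappa|_1$, where the integrand is at most $4$.
Elsewhere it is at most $|q_j(\bm p)-q_j(\bm\kappa)|\le|\bm p-\bm\kappa|_1$.

Let $\zeta_1,\ldots,\zeta_n$ be independent and uniform on $[0,1)$, and fill an
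urn with $n_j$ copies of each label $j$. For $i=1,\ldots,n$, let $\bm p^{(i)}$
be the vector of label proportions currently in the urn. If $\zeta_i$ lies in
the $j$th interval of $\bm p^{(i)}$, remove a label $j$ and give it to
$X_{(i)}$. This is sampling without replacement, so it produces a uniform
permutation of the labels. Moreover, $\bm p^{(i)}$ depends only on
$\zeta_1,\ldots,\zeta_{i-1}$ and is the composition of the permuted risk set at
$X_{(i)}$. By Lemma~\ref{lem:rep},
\begin{align*}
\bm U_n^\pi=n^{-1/2}\sum_{i=1}^n\bm\xi_i,\qquad
\bm V_n^\pi=n^{-1}\sum_{i=1}^n\bm\xi_i\bm\xi_i\tr,\qquad
\bm\xi_i=\bm a_i\otimes\bm g(\bm p^{(i)},\zeta_i).
\end{align*}
Define $\bm U_n^*$ and $\bm V_n^*$ in the same way from the independent vectors
$\bm\xi_i^*=\bm a_i\otimes\bm g(\bm\kappa,\zeta_i)$.

The number of labels $j$ among the last $s=n-i+1$ draws is hypergeometric. Hence
$p_j^{(i)}$ has mean $n_j/n=p_j^{(1)}$ and variance at most $1/(4s)$. As
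$\sum_{s\le n}s^{-1/2}\le2n^{1/2}$, we get
$n^{-1}\sum_iE|\bm p^{(i)}-\bm p^{(1)}|_1\le kn^{-1/2}$. By the first part of
\eqref{eq:g}, $\bm\xi_i-\bm\xi_i^*$ has mean zero given
$\zeta_1,\ldots,\zeta_{i-1}$, so these differences are orthogonal. The second
part of \eqref{eq:g} now gives
\begin{align}\label{eq:main}
E|\bm U_n^\pi-\bm U_n^*|^2=\frac1n\sum_{i=1}^nE|\bm\xi_i-\bm\xi_i^*|^2
\le4kK^2\bigl(kn^{-1/2}+|\bm p^{(1)}-\bm\kappa|_1\bigr)\to0 .
\end{align}
By \eqref{eq:square} and the Cauchy--Schwarz inequality,
$E|\bm V_n^\pi-\bm V_n^*|$ is at most $2K$ times the square root of
\eqref{eq:main}. It remains to verify \eqref{eq:goal} for $\bm U_n^*$ and
$\bm V_n^*$.

\paragraph{Step 2: the independent sums.}
The $\bm\xi_i^*$ are independent, centred and bounded by $K$, and
\begin{align*}
\operatorname{Cov}(\bm U_n^*)=E\bm V_n^*=\bm\Psi_n\otimes\bm\Gamma
\to\bm\Psi\otimes\bm\Gamma,\qquad
\bm\Gamma=\sum_{j=1}^k\kappa_jq_j(\bm\kappa)^2\,\bm r_j\bm r_j\tr .
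\end{align*}
Lindeberg's theorem gives
$\bm U_n^*\xrightarrow{d}N(\bm0,\bm\Psi\otimes\bm\Gamma)$. Each entry of
$\bm V_n^*$ has variance at most $K^4/n$, so
$\bm V_n^*\xrightarrow{p}\bm\Psi\otimes\bm\Gamma$. The matrix $\bm\Gamma$ is
positive definite because all $\kappa_j>0$ and
$\sum_j\bm r_j\bm r_j\tr=\bm I_d$.

\paragraph{Step 3: $\bm\Psi$ is positive definite.}
Put $u_{n+1}=\widehat F(X_{(n)})$. The definition of $\widehat F$ gives
\begin{align*}
u_{i+1}-u_i=\delta_{(i)}\frac{1-u_i}{n-i+1},\qquad
1\ge1-u_i\ge\prod_{l<i}\Bigl(1-\frac1{n-l+1}\Bigr)=\frac{n-i+1}n .
\end{align*}
With $\eta=\varepsilon/2$ and $L=\lceil(1-\eta)n\rceil$ it follows that
\begin{align*}
\frac{\delta_{(i)}}n\le u_{i+1}-u_i\le\frac{\delta_{(i)}}{\eta n}\qquad(i\le L).
\end{align*}
At least $\eta n$ of the first $L$ observations are uncensored, so
$u_{L+1}\ge\eta$. Thus $0=u_1\le\dots\le u_{L+1}$ is a partition, with mesh at
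most $1/(\eta n)$, of an interval containing $[0,\eta]$. Let $\bm\beta\ne\bm0$
and $\varphi=(\bm\beta\tr\vw)^2$. Since $\varphi$ is nonnegative and uniformly
continuous,
\begin{align*}
\bm\beta\tr\bm\Psi_n\bm\beta=\sum_{i=1}^n\frac{\delta_{(i)}}n\varphi(u_i)
\ge\eta\sum_{i=1}^L\varphi(u_i)(u_{i+1}-u_i)
\ge\eta\int_0^\eta\varphi(u)\dd u-o(1).
\end{align*}
The integral is positive by Assumption~\ref{ass:w}. Hence $\bm\Psi$ is positive
definite, and \eqref{eq:goal} holds with $\bm V=\bm\Psi\otimes\bm\Gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:perm}}

By \eqref{eq:standing} and continuity, there is $t\le t_0$ with $0<F_1(t)<1$.
Then $c=F_1(t)\{1-G_1(t)\}>0$. Under \eqref{eq:local} we have
$A_{n1}(t)\to A_1(t)$. So in all three cases
\begin{align*}
P(\delta_{11}=1)\ge P(T_{11}\le t<C_{11})\to c .
\end{align*}
Let $\varepsilon=c\min_j\kappa_j/2$. Ties have probability zero, and Chebyshev's
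inequality for $\sum_i\delta_{1i}$ shows that the data belong to
$\mathcal D_n(\varepsilon)$ with probability tending to one. Now apply
Theorem~\ref{thm:unif}. \qed

\begin{thebibliography}{99}

\bibitem[Brendel et~al.(2014)]{Brendel}
Brendel, M., A.~Janssen, C.-D. Mayer, and M.~Pauly (2014).
Weighted logrank permutation tests for randomly right censored life science
data. \emph{Scandinavian Journal of Statistics} 41, 742--761.

\bibitem[Chung and Romano(2013)]{ChungRomano}
Chung, E. and J.~P. Romano (2013).
Exact and asymptotically robust permutation tests.
\emph{Annals of Statistics} 41, 484--507.

\bibitem[Ditzhaus and Friedrich(2020)]{DF}
Ditzhaus, M. and S.~Friedrich (2020).
More powerful logrank permutation tests for two-sample survival data.
\emph{Journal of Statistical Computation and Simulation} 90. arXiv:1807.05504.

\bibitem[Ditzhaus et~al.(2023)]{DGJP}
Ditzhaus, M., J.~Genuneit, A.~Janssen, and M.~Pauly (2023).
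CASANOVA: Permutation inference in factorial survival designs.
\emph{Biometrics} 79(1). doi:10.1111/biom.13575.

\bibitem[Ditzhaus et~al.(2020)]{DJP}
Ditzhaus, M., A.~Janssen, and M.~Pauly (2020).
Permutation inference in factorial survival designs with the CASANOVA.
arXiv:2004.10818.

\bibitem[Dobler and Pauly(2018)]{DoblerPauly}
Dobler, D. and M.~Pauly (2018).
Bootstrap- and permutation-based inference for the Mann--Whitney effect for
right-censored and tied data. \emph{TEST} 27. arXiv:1605.04729.

\bibitem[Fern\'andez and Rivera(2021)]{FernandezRivera}
Fern\'andez, T. and N.~Rivera (2021).
A reproducing kernel Hilbert space log-rank test for the two-sample problem.
\emph{Scandinavian Journal of Statistics} 48. arXiv:1904.05187.

\bibitem[Fleming and Harrington(1991)]{FH}
Fleming, T.~R. and D.~P. Harrington (1991).
\emph{Counting Processes and Survival Analysis}. New York: Wiley.

\bibitem[Gill(1980)]{Gill}
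Gill, R.~D. (1980).
\emph{Censoring and Stochastic Integrals}. Mathematical Centre Tracts 124.
Amsterdam: Mathematisch Centrum.

\bibitem[H\'ajek(1960)]{Hajek60}
H\'ajek, J. (1960).
Limiting distributions in simple random sampling from a finite population.
\emph{Publications of the Mathematical Institute of the Hungarian Academy of
Sciences} 5, 361--374.

\bibitem[H\'ajek(1961)]{Hajek61}
H\'ajek, J. (1961).
Some extensions of the Wald--Wolfowitz--Noether theorem.
\emph{Annals of Mathematical Statistics} 32, 506--523.

\bibitem[Janssen and Mayer(2001)]{JanssenMayer}
Janssen, A. and C.-D. Mayer (2001).
Conditional studentized survival tests for randomly censored models.
\emph{Scandinavian Journal of Statistics} 28, 283--293.

\bibitem[Li and Small(2023)]{LiSmall}
Li, X. and D.~S. Small (2023).
Randomization-based test for censored outcomes: A new look at the logrank test.
\emph{Statistical Science} 38. arXiv:2107.02849.

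\bibitem[Neuhaus(1993)]{Neuhaus}
Neuhaus, G. (1993).
Conditional rank tests for the two-sample problem under random censorship.
\emph{Annals of Statistics} 21, 1760--1779.

\end{thebibliography}

\end{document}
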